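# A short proof of the sensitivity bounds for the economic lot-sizing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the uncapacitated economic lot-sizing problem with $n$ periods, nonnegative demands and setup costs, and no backlogging. Van Hoesel and Wagelmans showed how to compute the range over which each parameter can move on its own while a given optimal zero-inventory plan stays optimal. Starting from the output of the forward and backward dynamic programs, their algorithms take between $O(n)$ and $O(n^2)$ time per type of parameter. We give a shorter proof of all their bounds, including those for single periods. Every range is read off from one ratio test, and the structural analysis of optimal paths is replaced by halving the planning horizon.

*Keywords.* Economic lot-sizing, sensitivity analysis, divide and conquer.

## 1. Introduction

The economic lot-sizing problem (ELS) goes back to Wagner and Whitin [11], whose dynamic program solves an instance with $n$ periods in $O(n^2)$ time. Some thirty years later Aggarwal and Park [1], Federgruen and Tzur [2] and Wagelmans, Van Hoesel and Kolen [10] lowered this to $O(n\log n)$.

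Since the data of an instance are usually forecasts, a planner also wants to know how wrong they can be before the plan must be revised. For joint changes of several parameters we refer to Richter [6] and Van Hoesel and Wagelmans [9]. Changes of one parameter at a time were treated by Van Hoesel and Wagelmans [8], for nonnegative demands and setup costs. Given an optimal zero-inventory plan and the output of the dynamic programs, they find the allowable decrease of one setup cost in constant time and that of one marginal production cost in $O(\log n)$ time. For all periods together, they find the allowable increases of holding costs in $O(n)$ time, the other allowable increases in $O(n\log n)$ time, and the allowable decreases of holding costs and demands in $O(n^2)$ time. We know of no other proof of these bounds.

The proof in [8] uses nine lemmas, mostly about successors and predecessors on optimal paths. Its hardest step is to find, for every production period, the best plan that avoids that period. This step alone needs seven of the lemmas, a nondegeneracy convention, a forward pass with a heap and a backward pass with a changing convex envelope. We show that it needs no information about the shape of optimal paths: it is a statement about any array of the form $u_j+v_k+\alpha_j\beta_k$, and it follows by halving the index set. The same statement handles increasing demands. Moreover, a ratio test makes it unnecessary to construct the optimal value as a function of the parameter, as is done in [8] for holding costs and demands.

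Several ingredients are borrowed. Classifying paths by the arc on which they cross a cut is standard for arc tolerances and replacement paths (Shier and Witzgall [7], Malik, Mittal and Gupta [5]) and also occurs in [8]. The general algorithm for acyclic networks of Lee and Lu [4] is linear in the number of arcs, which here is quadratic in $n$. Halving the horizon after sorting the unit costs is the device by which Aggarwal and Park [1] solve ELS itself. Finally, the tangent search in Case 2, the passage from arcs to nodes in Cases 5 and 7, and the running minima in Cases 6 and 8 come from [8]. We prove all that we use from that paper.

Section 2 sets up the problem, and Section 3 gives the ratio test and the halving lemma. The bounds are derived in Section 4 and collected in Section 5.

## 2. The economic lot-sizing problem

### 2.1. Definition and network formulation

Period $i\in\{1,\dots,n\}$ has demand $d_i\ge0$, setup cost $f_i\ge0$, marginal production cost $p_i$ and unit holding cost $h_i$. The last two may have any sign. Production in a period requires a setup in that period. All demand must be met on time, starting and ending with no stock, at minimum total cost. Put

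$$c_i=p_i+\sum_{t=i}^n h_t,\qquad D_i=\sum_{t<i}d_t .$$

Up to a term that is the same for all solutions, the cost of a solution consists of its setup costs plus $c_i$ for every unit made in period $i$. We use this cost throughout. A change of $p_i$ is then a change of $c_i$ alone.

Once the setups are chosen, it is optimal to serve each period from the cheapest setup at or before it, taking the earliest in case of a tie. Each setup then serves an interval of periods that starts with its own, or serves none and can be dropped. This is the zero-inventory property [11]. It turns ELS into a shortest path problem on the nodes $0,1,\dots,n+1$, with

- an arc $(j,k)$ of length $l_{jk}=f_j+c_j(D_k-D_j)$ for $1\le j<k\le n+1$, meaning that period $j$ serves periods $j,\dots,k-1$;
- an *idle* arc $(0,k)$ of length $l_{0k}=0$ for every $k\ge 1$ with $D_k=0$, meaning that there is no setup before period $k$.

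A *plan* is a path from $0$ to $n+1$. If $d_1>0$, the only idle arc is $(0,1)$ and it can be ignored.

### 2.2. The given information

Let $F_t$ be the distance from $0$ to $t$, which is the optimal cost for periods $1,\dots,t-1$. Let $G_t$ be the distance from $t$ to $n+1$, and let $z=F_{n+1}$. Let $H$ be the lower convex envelope of the points $(D_t,G_t)$, $1\le t\le n+1$. Up to reflection, this is the final envelope of the backward algorithm of [10].

As in [8], we take $D$, $c$, $F$, $G$, $H$ and an optimal plan $P$ as given; they can be obtained in $O(n\log n)$ time. We store $H$ as an array of vertices, and each $t$ points to the first vertex strictly to the right of $D_t$, if there is one. (The same look-up is used in [8]; one linear pass sets the pointers.) Arithmetic operations and comparisons take unit time.

The *slacks* of an arc and of a node are

$$r_{jk}=F_j+l_{jk}+G_k-z,\qquad r_j=F_j+G_j-z .$$

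They measure by how much the best plan through that arc or node exceeds the optimum, and each can be evaluated in constant time. Clearly $r_{jk}\ge r_j\ge 0$ and $r_{jk}\ge r_k\ge0$.

The *allowable increase* (*decrease*) of a parameter is the supremum of all $\delta\ge0$ such that $P$ stays optimal under every increase (decrease) of size at most $\delta$. Setup costs and demands must remain nonnegative. When a demand changes, $P$ keeps its setup periods and the lot concerned is adjusted.

## 3. Preliminary results

An arc $(j,k)$ *crosses* period $i$ if $j\le i<k$. Every plan has exactly one such arc. We write $(a,b)=(a(i),b(i))$ for the crossing arc of $P$, so $i$ is a setup period of $P$ precisely when $a=i$.

**Convention.** A quotient with denominator at most zero equals $+\infty$, and so does a minimum over the empty set.

**Lemma 3.1.** *Suppose that a change of size $\delta\ge0$ adds $\delta\,w(j,k)$ to the cost of every plan that crosses $i$ on the arc $(j,k)$. Then $P$ stays optimal if and only if*

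$$\delta\le\min_{(j,k)\text{ crossing }i}\ \frac{r_{jk}}{w(a,b)-w(j,k)} .$$

**Proof.** All plans through $(j,k)$ change by the same amount. After the change, the best of them costs $r_{jk}-\delta\,(w(a,b)-w(j,k))$ more than $P$. $\square$

**Lemma 3.2.** *Let $A_{jk}=u_j+v_k+\alpha_j\beta_k$ for $1\le j<k\le N$, where $u,v,\alpha,\beta$ are given real sequences. The numbers*

$$m_i=\min_{j<i}A_{ji},\qquad M_i=\min_{j<i<k}A_{jk}\qquad(i=1,\dots,N)$$

*can be computed in $O(N\log N)$ time altogether.*

**Proof.** Sort the indices once by $\alpha$ and once by $\beta$. Split $1,\dots,N$ into a first half $L$ and a second half $R$; the halves inherit both sorted orders in linear time. Put

$$\kappa_k=\min_{j\in L}A_{jk}\quad(k\in R),\qquad \rho_j=\min_{k\in R}A_{jk}\quad(j\in L).$$

Now $\kappa_k-v_k$ is the value at $\beta_k$ of the lower envelope of the lines $x\mapsto u_j+\alpha_jx$, $j\in L$. The slopes are sorted, so the usual stack scan [3] builds this envelope in linear time. The $\beta_k$ are sorted, so one sweep evaluates it at all of them. By symmetry, the $\rho_j$ also take linear time.

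The pairs $(j,k)\in L\times R$ contribute $\kappa_i$ to $m_i$ for $i\in R$. To $M_i$ they contribute

$$\min_{j\in L,\ j<i}\rho_j\quad\text{if } i\in L,\qquad\qquad \min_{k\in R,\ k>i}\kappa_k\quad\text{if } i\in R,$$

and these are running minima. Every other pair lies within one half and affects only indices in that half, so we recurse on $L$ and $R$. Each of the $O(\log N)$ levels takes $O(N)$ time. $\square$

## 4. Sensitivity analysis

Each parameter of period $i$ fits Lemma 3.1. For an increase, the weights are as follows, where $[j=i]$ is $1$ if $j=i$ and $0$ otherwise.

| Parameter | $f_i$ | $c_i$ | $h_i$ | $d_i$ |
|---|---|---|---|---|
| $w(j,k)$ | $[j=i]$ | $[j=i]\,(D_k-D_i)$ | $D_k$ | $c_j$ |

Indeed, raising $h_i$ raises $c_1,\dots,c_i$ equally, and a plan that crosses $i$ on $(j,k)$ makes $D_k$ units in these periods. Raising $d_i$ enlarges only the lot of period $j$; its effect on idle arcs is dealt with in Subsection 4.3. For a decrease the weights change sign. In each case below, $\tau$ denotes the allowable change.

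### 4.1. Setup and marginal production costs

**Case 1:** *$f_i$ decreases.* If $a=i$, no denominator in Lemma 3.1 is positive, so $\tau=f_i$. Otherwise the arcs leaving $i$ have denominator $1$ and the others have denominator $0$, so $\tau=\min\{f_i,r_i\}$.

**Theorem 4.1.** *For each $i$, the allowable decrease of $f_i$ can be found in constant time.*

**Case 2:** *$c_i$ decreases.* Put $q=D_b$ if $a=i$, and $q=D_i$ otherwise. Lemma 3.1 gives

$$\tau=\min_{k>i}\frac{r_{ik}}{D_k-q}. \tag{1}$$

If $q=D_{n+1}$, then $\tau=\infty$. Assume that $q<D_{n+1}$.

**Lemma 4.2.** *The minimum in (1) is attained at a vertex of $H$ to the right of $q$. If $a=i$, it is attained at the first such vertex.*

**Proof.** Let $k$ attain the minimum, so that $D_k>q\ge D_i$, and put $c=c_i-\tau$. We claim that

$$F_i+f_i+c\,(D_t-D_i)+G_t-z+\tau(q-D_i)\ \ge\ 0\qquad(1\le t\le n+1). \tag{2}$$

For $t>i$ the left side equals $r_{it}-\tau(D_t-q)$. Hence (2) holds for these $t$, with equality at $t=k$.

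Let $t\le i$. When $c_i$ is lowered to $c$, the best plan through $(i,k)$ ties with $P$ and is therefore optimal. None of its earlier setups has unit cost below $c$, for otherwise we could save by moving the positive lot of period $i$ there. Cancel the last $D_i-D_t$ of the units that this plan makes before period $i$. The remaining ones serve periods $1,\dots,t-1$, so $F_t\le F_i-c\,(D_i-D_t)$. The left side of (2) is thus at least $r_t\ge0$.

Inequality (2) says that a line of slope $-c$ through $(D_k,G_k)$ supports $H$. Its rightmost point of contact is a vertex to the right of $q$. Equality holds there in (2), so this vertex attains the minimum in (1). If $a=i$, equality also holds at $t=b$. The line then contains the edge of $H$ immediately to the right of $D_b=q$. $\square$

If $a=i$, one look-up now gives $\tau$. Otherwise the quotient in (1) is $c_i+\sigma_k$, where $\sigma_k$ is the slope from the fixed point $(D_i,\,z-F_i-f_i)$ to $(D_k,G_k)$. For consecutive vertices $k,k'$ to the right of $D_i$, the slope $\sigma_{k'}$ is a weighted mean of $\sigma_k$ and the slope of the edge $kk'$. Edge slopes increase, so once $\sigma_{k'}\ge\sigma_k$ the sequence never decreases again. Binary search therefore finds its minimum.

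**Theorem 4.3.** *The allowable decrease of $c_i$ (or $p_i$) can be found in constant time if $i$ is a setup period of $P$, and in $O(\log n)$ time otherwise.*

For increases of $f_i$ and $c_i$, no denominator is positive if $a\ne i$, and then $\tau=\infty$. So let $a=i$, and let $B_i$ be the least slack of an arc $(j,k)$ with $j<i<k$.

**Case 3:** *$f_i$ increases.* Lemma 3.1 gives $\tau=B_i$.

**Case 4:** *$c_i$ increases.* Separating the arcs with $j<i$ from those with $j=i$ gives

$$\tau=\min\Big\{\frac{B_i}{D_b-D_i},\ \min_{i<k<b}\frac{r_{ik}}{D_b-D_k}\Big\}.$$

The inner minima range over disjoint intervals for different setup periods, so together they take $O(n)$ time.

It remains to find the $B_i$. For $j\ge1$ we have

$$r_{jk}=(F_j+f_j-c_jD_j-z)+G_k+c_jD_k ,$$

so the contribution of these arcs to $B_i$ is the number $M_i$ of Lemma 3.2. The idle arcs contribute $\min\{G_k-z: k>i,\ D_k=0\}$, which is a running minimum.

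**Theorem 4.4.** *The allowable increases of all $f_i$ and all $c_i$ (or $p_i$) can be found in $O(n\log n)$ time altogether.*

### 4.2. Holding costs

**Case 5:** *$h_i$ increases.* By Lemma 3.1, $\tau$ is the minimum of $r_{jk}/(D_b-D_k)$ over the crossing arcs. We claim that

$$\tau=\min_{i<k<b}\frac{r_k}{D_b-D_k}. \tag{3}$$

The inequality $\ge$ holds because $r_{jk}\ge r_k$ and only $k<b$ can give a positive denominator. Conversely, the best plan through a node $k>i$ crosses $i$ on an arc $(j',k')$ with $k'\le k$. This arc has slack at most $r_k$ and denominator at least $D_b-D_k$, which proves (3).

For the periods $i$ crossed by one arc $(a,b)$ of $P$, the right side of (3) is a running minimum, taken from $i=b-1$ downwards.

**Theorem 4.5.** *The allowable increases of all $h_i$ can be found in $O(n)$ time altogether.*

**Case 6:** *$h_i$ decreases.* Idle arcs have $D_k=0$ and impose no bound. Hence

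$$\tau=\min_{k>i}\frac{U_{ik}}{D_k-D_b},\qquad\text{where } U_{ik}=\min_{1\le j\le i}r_{jk}.$$

Since $U_{ik}=\min\{U_{i-1,k},\,r_{ik}\}$, each period takes $O(n)$ time.

**Theorem 4.6.** *The allowable decreases of all $h_i$ can be found in $O(n^2)$ time altogether.*

### 4.3. Demands

Increasing $d_i$ deletes any idle arcs that cross $i$. If $d_i>0$ there are no such arcs, and a decrease by less than $d_i$ creates none. The other arcs remain. We therefore apply Lemma 3.1 to the crossing arcs with $j\ge1$.

**Case 7:** *$d_i$ increases.* If $a=0$, then $P$ has no setup that could serve period $i$, and $\tau=0$. Otherwise we claim that

$$\tau=\min_{1\le j\le i}\frac{r_j}{c_a-c_j}. \tag{4}$$

The inequality $\ge$ follows from Lemma 3.1 and $r_{jk}\ge r_j$. Conversely, take the best plan through $j$ and make the $\delta$ extra units in period $j$. This is a feasible solution of cost $z+r_j+\delta c_j$, whereas $P$ now costs $z+\delta c_a$. So $P$ can be optimal only if $\delta(c_a-c_j)\le r_j$, which proves (4).

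If some $j\le i$ has $r_j=0$ and $c_j<c_a$, then $\tau=0$. A running minimum of $c_j$ over the nodes with $r_j=0$ detects this. For the remaining periods, apply Lemma 3.2 with $v=0$, $\beta_{i+1}=c_{a(i)}$ (arbitrary if $a(i)=0$) and

$$(u_j,\alpha_j)=\begin{cases}(c_j/r_j,\ -1/r_j)&\text{if } r_j>0,\\ (0,0)&\text{if } r_j=0.\end{cases}$$

Then $A_{j,i+1}=(c_j-c_{a(i)})/r_j$ whenever $r_j>0$. By (4), $\tau=-1/m_{i+1}$ if $m_{i+1}<0$, and $\tau=\infty$ otherwise.

**Theorem 4.7.** *The allowable increases of all $d_i$ can be found in $O(n\log n)$ time altogether.*

**Case 8:** *$d_i$ decreases.* If $d_i=0$, then $\tau=0$. Otherwise $a\ge1$, and Lemma 3.1 gives

$$\tau=\min\Big\{d_i,\ \min_{1\le j\le i}\frac{W_{ij}}{c_j-c_a}\Big\},\qquad\text{where } W_{ij}=\min_{k>i}r_{jk}.$$

Since $W_{ij}=\min\{W_{i+1,j},\,r_{j,i+1}\}$, each period takes $O(n)$ time if we proceed from $i=n$ downwards.

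**Theorem 4.8.** *The allowable decreases of all $d_i$ can be found in $O(n^2)$ time altogether.*

## 5. Concluding remarks

Table 1 collects the results. They are the bounds of Theorems 4.1, 4.2, 4.5, 4.7, 4.8, 4.10 and 4.11 of [8]. The proof applies to every optimal zero-inventory plan, however ties were broken, and it allows zero demands.

**Table 1.** Time for all $n$ periods, given the information of Subsection 2.2.

| Parameter | Increase | Decrease |
|---|---|---|
| $f_i$ | $O(n\log n)$ | $O(n)$; $O(1)$ for a single period |
| $c_i,\ p_i$ | $O(n\log n)$ | $O(n\log n)$; $O(\log n)$ for a single period, $O(1)$ for a setup period |
| $h_i$ | $O(n)$ | $O(n^2)$ |
| $d_i$ | $O(n\log n)$ | $O(n^2)$ |

For holding costs and demands, the algorithms of [8] also trace the optimal value beyond the allowable range. That by-product is not part of the theorems, and the ratio test does not supply it. We have not improved the two quadratic bounds. The formulas in Cases 6 and 8 may be a convenient starting point for doing so.
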